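# Exponential Worst-Case Loss of Principal Components in an Asymmetric Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal expectile components, proposed by Tran, Osipenko and Härdle, are found one at a time by maximizing the $\tau$-variance of the residuals. The $\tau$-variance is within a constant factor of the variance, so one might expect $k$ such components to leave a residual within a constant factor of that of classical PCA. We show that the worst-case ratio is exponential in $k$ at every fixed level $\tau\in(1/2,1)$. Let $\delta=2\tau-1$. For stable solutions, the fixed points of their algorithm, the ratio has exact order $(1-\delta^2)^{-k}$. For exact maximizers it is at least $(1+\delta^2)^k$, and it has this order when $\tau\le1/\sqrt2$. For larger $\tau$ we do not determine the base, but we show that it tends to $4$ as $\tau\to1$. Data sets of size $O(k^4)$ attain the two explicit lower bounds up to constant factors. Finally, every law-invariant, convex, $L^q$-continuous measure of spread ($q<\infty$) either reproduces classical PCA or loses an exponential factor on some uniformly sub-Gaussian distributions.

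**Keywords:** principal components; expectile; deflation; projection pursuit; lower bound.

**JEL Classification:** C38, C61, C63.

## 1 Introduction

Principal component analysis (PCA) solves two problems at once. Its components successively maximize the variance of a projection, and the first $k$ of them span the subspace with the smallest residual (Eckart and Young, 1936). The first property says how to compute them. The second justifies discarding the other components.

To describe tail variation, Tran, Osipenko and Härdle (2014) replace the variance by the $\tau$-variance, the minimal value of the asymmetric squared loss of Newey and Powell (1987). Successive maximization gives their *principal expectile components* (PECs). These are nested, respect rotations, and agree with PCA for elliptical distributions. The accompanying algorithm, PrincipalExpectile, searches for fixed points called *stable solutions*. The method is an instance of projection-pursuit PCA, see Li and Chen (1985) and Bali et al. (2011).

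We ask how much of the Eckart–Young theorem survives outside the elliptical family. For $\tau>1/2$, the $\tau$-variance lies between $1-\tau$ and $\tau$ times the variance. Classical PCA therefore leaves a residual $\tau$-variance within a factor $\tau/(1-\tau)$ of the optimum, for every $k$. We show that PECs, although designed for the $\tau$-variance, can do exponentially worse.

We know of no earlier comparison of this kind for PECs. The closest results on deflation, that is, on removing one direction at a time, are upper bounds. Jambulapati et al. (2024) show that the approximation factor for *captured* variance does not deteriorate with $k$. This does not control the relative size of a small residual. Liao et al. (2024) bound the eigenvector errors of inexact deflation by quantities that grow at least exponentially in $k$. For operators between Banach spaces, successive maximization defines the $j$-eigenvalues of Edmunds, Evans and Harris (2008). Edmunds and Lang (2013) compare these with Gelfand widths up to a factor of order $2^k$, or $4^k$ after squaring.

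Exponential examples are classical for procedures that pivot on a maximum, see Wilkinson (1961), Kahan (1966) and Binev et al. (2011). In our setting these correspond to the limit $\tau\to1$. Our examples work for a fixed criterion that may be arbitrarily close to the variance.

We make two contributions. The first is the rate of loss for expectiles. After the preliminaries of Section 2, we prove upper bounds in Section 3 and construct examples in Section 4. The two match, up to factors depending only on $\tau$, for stable solutions at all levels and for PECs at levels $1/2<\tau\le1/\sqrt2$. In these cases they also quantify the benefit of extracting additional components. The second contribution, in Section 5, is that no other convex measure of spread avoids the exponential loss, unless it reproduces PCA. This result assumes law invariance and continuity on some $L^q$ with $q<\infty$. Section 6 summarizes.

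## 2 Expectiles and principal expectile components

### 2.1 Definitions

Fix $\tau\in(1/2,1)$. Lower levels are covered by changing the sign of the data. Put
$$\delta=2\tau-1,\qquad \kappa=\frac{1+\delta}{1-\delta},\qquad \alpha=1+\delta^2,\qquad \beta=\frac1{1-\delta^2}=\frac1{4\tau(1-\tau)}.$$
Let $\psi(x)=x+\delta|x|$ and $\rho(x)=x\psi(x)$. For a square integrable random variable $X$, define
$$V(X)=\min_{e\in\mathbb R}\mathsf E\rho(X-e).$$
This is twice the $\tau$-variance, and the minimizer is the expectile $e_\tau(X)$. Write $\Psi(X)=\psi\{X-e_\tau(X)\}$. Since $\rho'=2\psi$,
$$\mathsf E\Psi(X)=0,\qquad \mathsf E\Psi(X)X=V(X).$$

Let $Y\in\mathbb R^p$ have a nonsingular covariance matrix $C$. We identify a data set with its empirical distribution. Given orthonormal vectors $\phi_1,\phi_2,\dots$, let $H_j$ be the orthogonal complement of $\phi_1,\dots,\phi_j$, with $H_0=\mathbb R^p$, and let $Q_j$ be the projection onto $H_j$. The $j$th score and the residual covariance are
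$$Z_j=\phi_j^\top Y,\qquad C_j=Q_jCQ_j.$$
Eigenvalues are listed in decreasing order.

For a unit vector $\phi$, let $w=1+\delta$ if $\phi^\top Y>e_\tau(\phi^\top Y)$, and $w=1-\delta$ otherwise. Set
$$m=\mathsf E(wY)/\mathsf Ew,\qquad \Gamma(\phi)=\mathsf E\,w(Y-m)(Y-m)^\top.$$

**Definition 2.1.** Orthonormal vectors $\phi_1,\dots,\phi_\ell$ form a *PEC sequence* if each $\phi_j$ maximizes $V(\phi^\top Y)$ over the unit sphere of $H_{j-1}$. They form a *stable sequence* if each $\phi_j$ is a leading eigenvector of $Q_{j-1}\Gamma(\phi_j)Q_{j-1}$.

These are the principal expectile components and the locally stable solutions of Tran et al. (2014), applied to successive residuals. As in their algorithm, no rule is imposed on the sign of the leading eigenvector.

### 2.2 Properties

**Proposition 2.1.** *For square integrable $X$ and $R$,*
$$(1-\delta)\operatorname{Var}R\le V(X+R)-V(X)-2\,\mathsf E\Psi(X)R\le(1+\delta)\operatorname{Var}R.\tag{1}$$
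*In particular, $(1-\delta)\operatorname{Var}\le V\le(1+\delta)\operatorname{Var}$, and $\sqrt V$ is subadditive. Moreover, for nonconstant $X$,*
$$e_\tau(X)=0\ \text{ and }\ \mathsf EX|X|\ge0\quad\Longrightarrow\quad V(X)>V(-X).\tag{2}$$

*Proof.* The slopes of $\psi$ are $1\pm\delta$, so
$$(1-\delta)y^2\le\rho(x+y)-\rho(x)-2\psi(x)y\le(1+\delta)y^2.\tag{3}$$
Substitute $x=X-e_\tau(X)$ and $y=R-c$, take expectations, and minimize over $c$. This gives (1). Hence $V$ is convex. It is also nonnegative and positively homogeneous of degree two, so $\sqrt V$ is subadditive.

Under the hypotheses of (2), $V(X)=\mathsf E\rho(X)\ge\mathsf E\rho(-X)$. Also $\mathsf E\psi(-X)=2\delta\,\mathsf E|X|\ne0$. Thus $0$ is not the expectile of $-X$, and $\mathsf E\rho(-X)>V(-X)$. ∎

**Proposition 2.2.** *Every PEC sequence and every stable sequence satisfies*
$$\mathsf E\Psi(Z_j)\,x^\top Y=0\quad\text{for all }x\in H_j,\tag{4}$$
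$$V(Z_j)\ge(1-\delta)\lambda_1(C_{j-1}).\tag{5}$$

*Proof.* For a PEC sequence, (1) shows that (4) is the first-order condition. Comparing $\phi_j$ with a leading eigenvector of $C_{j-1}$ gives (5).

For a stable sequence, note that $\phi^\top m=e_\tau(\phi^\top Y)$ and $x^\top\Gamma(\phi)x=\min_c\mathsf Ew(x^\top Y-c)^2$. Hence
$$\Gamma(\phi)\phi=\mathsf E\Psi(\phi^\top Y)Y,\qquad(1-\delta)C\preceq\Gamma(\phi)\preceq(1+\delta)C.\tag{6}$$
The eigenvector equation is therefore (4), with eigenvalue $V(Z_j)$. This eigenvalue is the largest one, which gives (5). ∎

For the ordinary variance, (4) says that the scores are uncorrelated. In general, the angle between $X$ and $\Psi(X)$ measures how far this can fail. The first bound below is a form of the Kantorovich inequality.

**Proposition 2.3.** *For nonconstant $X$, let $A(X)=\mathsf E\Psi(X)^2\cdot\operatorname{Var}X/V(X)^2$. Then $A(X)\le\beta$. If $\tau\le1/\sqrt2$ and $V(X)\ge V(-X)$, then $A(X)\le\alpha$.*

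*Proof.* Translate $X$ so that $e_\tau(X)=0$. Put $s=\mathsf EX^2$, $t=\mathsf EX|X|$ and $\mu=\mathsf E|X|$. Then $\mathsf EX=-\delta\mu$, and
$$V(X)=s+\delta t,\qquad \mathsf E\Psi(X)^2=\alpha s+2\delta t,\qquad\operatorname{Var}X=s-\delta^2\mu^2.$$
Thus $\mathsf E\Psi(X)^2+(1-\delta^2)\operatorname{Var}X\le2V(X)$. The inequality of arithmetic and geometric means gives $A(X)\le\beta$.

For the second claim, (3) and $\mathsf E\psi(-X)=2\delta\mu$ give
$$V(-X)\ge s-\delta t-\frac{4\delta^2\mu^2}{1-\delta}.$$
So $V(X)\ge V(-X)$ implies $-2\delta t\le4\delta^2\mu^2/(1-\delta)$. Consequently
$$\frac{\mathsf E\Psi(X)^2}{\alpha}+\operatorname{Var}X-2V(X)=-\frac{2\delta^3t}{\alpha}-\delta^2\mu^2\le\delta^2\mu^2\,\frac{(1+\delta)(\delta^2+2\delta-1)}{(1-\delta)\alpha}.$$
The right side is nonpositive when $\delta\le\sqrt2-1$, that is, when $\tau\le1/\sqrt2$. The inequality of means now gives $A(X)\le\alpha$. ∎

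## 3 Upper bounds on the residual

### 3.1 Review of PCA

After $k$ classical components, the residual covariance has nonzero eigenvalues $\lambda_{k+1}(C),\dots,\lambda_p(C)$. By interlacing, any $k$ orthonormal vectors give $\lambda_i(C_k)\ge\lambda_{k+i}(C)$.

We compare $k$ classical components with $k+r$ expectile components, where $k\ge1$ and $r\ge0$. Define the worst-case loss
$$L_{\rm pec}(k,r)=\sup\frac{\lambda_1(C_{k+r})}{\lambda_{k+1}(C)}.$$
The supremum runs over all $p>k+r$, all $Y$ as above, and all PEC sequences of length $k+r$. Define $L_{\rm st}(k,r)$ in the same way with stable sequences.

The ratio compares the largest variances left in any direction. By Proposition 2.1, comparing the largest $\tau$-variances instead changes it by a factor of at most $\kappa$. Our conclusions therefore apply equally to the tail variation left in the residuals.

### 3.2 Bounds for expectile components

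**Theorem 3.1.** *Every PEC sequence and every stable sequence of length $k+r$ satisfies*
$$\lambda_i(C_{k+r})\le4\kappa\,g^{(k+r)/(r+1)}\,\lambda_{k+i}(C),\qquad1\le i\le p-k-r,$$
*with $g=\beta$. For PEC sequences at levels $\tau\le1/\sqrt2$, one may take $g=\alpha$.*

Summing over $i$ gives the same bound for the mean squared reconstruction error. Taking $r=k$ shows that $2k$ expectile components always come within a factor $4\kappa\beta^2$ of $k$ classical ones.

The proof dominates the residual by a quadratic form whose determinant grows by a factor of at most $g$ per step. Determinants are used in a related way for greedy algorithms by DeVore, Petrova and Wojtaszczyk (2013).

*Proof.* Center $Y$, put $\ell=k+r$, and use the inner product of $L^2$. A PEC satisfies $V(Z_j)\ge V(-Z_j)$. Hence $A(Z_j)\le g$ in all cases, by Proposition 2.3. Let $\sigma_j=\|Z_j\|$ and $u_j=Z_j/\sigma_j$. We can write
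$$\frac{\sigma_j\Psi(Z_j)}{V(Z_j)}=u_j+v_j,\qquad v_j\perp u_j,\qquad\|v_j\|^2=A(Z_j)-1\le g-1.$$

For $x\in\mathbb R^p$, put $x_j=\phi_j^\top x$ and $R_j=(Q_jx)^\top Y$, so that $R_{j-1}=x_jZ_j+R_j$. Consider the linear forms in $x$
$$\xi_j=\langle R_{j-1},u_j\rangle,\qquad\zeta_j=\langle R_{j-1},v_j\rangle.$$
By (4), $\sigma_jx_j=\xi_j+\zeta_j$. Therefore
$$\|R_j\|^2=\|R_{j-1}-(\xi_j+\zeta_j)u_j\|^2=\|R_{j-1}\|^2-\xi_j^2+\zeta_j^2.$$
We may thus define symmetric matrices $P_j$ by
$$x^\top P_jx=x^\top Cx+\sum_{h\le j}\zeta_h^2=\|R_j\|^2+\sum_{h\le j}\xi_h^2.\tag{7}$$

The difference $P_j-P_{j-1}$ has rank at most one, and
$$\zeta_j^2\le(g-1)\|R_{j-1}\|^2\le(g-1)\,x^\top P_{j-1}x.$$
Hence $\det P_j\le g\det P_{j-1}$. The eigenvalues of $C^{-1/2}P_\ell C^{-1/2}$ are at least one, and their product is at most $g^\ell$. At most $r$ of them can exceed $g^{\ell/(r+1)}$. So $P_\ell\preceq g^{\ell/(r+1)}C$ on a subspace of codimension $r$, and the min-max principle gives
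$$\lambda_{\ell+i}(P_\ell)\le g^{\ell/(r+1)}\lambda_{k+i}(C).\tag{8}$$

On the other hand, (7) and $(\xi_j+\zeta_j)^2\le2\xi_j^2+2\zeta_j^2$ give
$$\sum_{j\le\ell}\sigma_j^2x_j^2+x^\top C_\ell x\le4\,x^\top P_\ell x.$$
By (5), $\sigma_j^2\ge V(Z_j)/(1+\delta)\ge\lambda_1(C_\ell)/\kappa$. Restrict $x$ to the span of $\phi_1,\dots,\phi_\ell$ and $i$ leading eigenvectors of $C_\ell$. On this $(\ell+i)$-dimensional space the left side is at least $\lambda_i(C_\ell)|x|^2/\kappa$. Thus $\lambda_i(C_\ell)\le4\kappa\lambda_{\ell+i}(P_\ell)$, and (8) completes the proof. ∎

The base $\beta$ is unbounded as $\tau\to1$. For exact maximizers there is also a bound whose base does not depend on $\tau$. It follows from the known doubling argument, compare Binev et al. (2011) and Edmunds and Lang (2013).

**Proposition 3.1.** $L_{\rm pec}(k,0)\le\frac43\kappa\,4^k$.

*Proof.* Keep the notation of the last proof, and use the seminorm $N(X)=\max\{V(X),V(-X)\}^{1/2}$. For a PEC, $N(Z_j)^2=V(Z_j)$. By (1) and (4), $V(Z_j+tR_j)\ge V(Z_j)$ for all real $t$. Hence $|x_j|N(Z_j)\le N(R_{j-1})$, and so $N(R_j)\le2N(R_{j-1})$. It follows that
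$$\sum_{j\le k}x_j^2V(Z_j)+V(R_k)\le(1+4+\dots+4^k)N(R_0)^2\le\tfrac43\,4^k(1+\delta)\,x^\top Cx.$$
By (5), the left side is at least $(1-\delta)\lambda_1(C_k)|x|^2$ on the span of $\phi_1,\dots,\phi_k$ and a leading eigenvector of $C_k$. Apply the min-max principle. ∎

### 3.3 Independent scores

A loss that grows with $k$ requires dependence among the classical scores.

**Proposition 3.2.** *Suppose $Y$ has independent coordinates in some orthonormal basis. Then every PEC or stable sequence of length $k<p$ satisfies $\lambda_1(C_k)\le\kappa\lambda_{k+1}(C)$.*

*Proof.* Work in that basis, with $\operatorname{Var}Y_l=\lambda_l=\lambda_l(C)$. Append a maximizer $\phi_{k+1}$ on the unit sphere of $H_k$, so that (4) and (5) hold for $j\le k+1$.

Let $Z_j'$ be $Z_j$ with $Y_l$ replaced by an independent copy $Y_l'$, and put $e=e_\tau(Z_j)$. Then
$$\mathsf E\Psi(Z_j)Y_l=\tfrac12\mathsf E\{\psi(Z_j-e)-\psi(Z_j'-e)\}(Y_l-Y_l')=\omega_{jl}\lambda_l\phi_{jl}$$
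for some $\omega_{jl}\in[1-\delta,1+\delta]$. By (4), the vector with entries $\{\omega_{jl}\lambda_l-V(Z_j)\}\phi_{jl}$ lies in the span of $\phi_1,\dots,\phi_{j-1}$.

Let $\nu=\min_{j\le k+1}V(Z_j)$. By induction on $j$, we have $\phi_{jl}=0$ whenever $(1+\delta)\lambda_l<\nu$. Since the $k+1$ vectors are orthonormal, this forces $\nu\le(1+\delta)\lambda_{k+1}$. Finally, $\nu\ge(1-\delta)\lambda_1(C_k)$ by (5). ∎

## 4 Lower bounds on the residual

### 4.1 Worst-case distributions

We now show that both bases in Theorem 3.1 are optimal, and so is the dependence on $r$.

**Theorem 4.1.** *For all $\tau\in(1/2,1)$, $k\ge1$ and $r\ge0$,*
$$L_{\rm st}(k,r)\ge\beta^{\lfloor k/(r+1)\rfloor},\qquad L_{\rm pec}(k,r)\ge\alpha^{\lfloor k/(r+1)\rfloor}.$$
*Consequently, up to factors depending only on $\tau$,*
$$L_{\rm st}(k,r)\asymp\{4\tau(1-\tau)\}^{-k/(r+1)}\qquad\text{for }1/2<\tau<1,$$
$$L_{\rm pec}(k,r)\asymp\{1+(2\tau-1)^2\}^{k/(r+1)}\qquad\text{for }1/2<\tau\le1/\sqrt2.$$

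At every fixed level, then, either loss stays bounded if and only if $k/(r+1)$ does. For $r=0$ the examples have $p=k+1$, so they give the same lower bounds for the mean squared reconstruction error. At $\tau=0.95$, for instance, $L_{\rm pec}(10,0)>377$ and $L_{\rm st}(10,0)>10^7$.

For the proof we need a converse to (4). After rescaling, random variables that satisfy these orthogonality relations are the scores of the method. Let $\mathbf e_j$ denote the coordinate vectors.

**Lemma 4.1.** *Let $X=(X_1,\dots,X_k)$ have nonconstant, square integrable entries. Let $U\in\mathbb R^{r+1}$ have covariance $\sigma^2I$ with $\sigma>0$. Suppose that*
$$\mathsf E\Psi(X_i)X_j=0\quad(i<j),\qquad\mathsf E\Psi(X_i)U=0\quad(i\le k),\tag{9}$$
*and that $\operatorname{Cov}(U+BX)\preceq\varepsilon\sigma^2I$ for some matrix $B$. Rescale all entries to unit variance and put*
$$Y=(a^kX_1,\ a^{k-1}X_2,\ \dots,\ aX_k,\ U).$$
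*For all sufficiently large $a$, the following statements hold.*

1. *$C$ is nonsingular and $\lambda_{k+1}(C)\le\varepsilon$.*
2. *The vectors $\mathbf e_1,\dots,\mathbf e_k$ form a stable sequence. Every orthonormal continuation by $r$ vectors has $\lambda_1(C_{k+r})=1$.*
3. *If $V(X_j)>V(-X_j)$ for all $j$, these vectors form the only PEC sequence of length $k$.*

*Proof.* Positive rescaling preserves the hypotheses. Suppose a linear combination of the entries of $X$ and $U$ is constant. Pairing it with $\Psi(X_1),\Psi(X_2),\dots$ in turn shows that the coefficients of $X$ vanish. Those of $U$ then vanish too. So $C$ is nonsingular.

Each variable $y^\top(U+BX)$ equals $x^\top Y$ for a vector $x$ whose last $r+1$ entries are $y$. These vectors form an $(r+1)$-dimensional space on which $x^\top Cx\le\varepsilon|y|^2\le\varepsilon|x|^2$. Since $p=k+r+1$, the first statement follows.

A unit vector orthogonal to $\mathbf e_1,\dots,\mathbf e_{j-1}$, with $j$th entry $t$, has score $a^{k+1-j}(tX_j+R)$. Here $\mathsf E\Psi(X_j)R=0$, and the Cauchy–Schwarz inequality gives $\operatorname{Var}R\le(1-t^2)/(a^2-1)$. Put $\gamma=(1+\delta)/(a^2-1)$, and take $a$ so large that $\gamma<V(X_j)$ for all $j$. We omit the common factor $a^{2(k+1-j)}$ below.

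By (6) and (9), $\mathbf e_j$ is an eigenvector of $Q_{j-1}\Gamma(\mathbf e_j)Q_{j-1}$ with eigenvalue $V(X_j)$. The other eigenvalues are at most $\gamma$. This proves stability. After $k$ steps the residual is $U$, whose covariance is the identity. This proves the second statement.

For the third, if $0\le t<1$, then (1) gives
$$V(tX_j+R)\le t^2V(X_j)+(1-t^2)\gamma<V(X_j).$$
If $t<0$, subadditivity gives
$$V(tX_j+R)\le\Bigl\{|t|\sqrt{V(-X_j)}+\sqrt{(1-t^2)\gamma}\Bigr\}^2\le V(-X_j)+\gamma.$$
This is less than $V(X_j)$ for large $a$. ∎

The example is a Riesz product. Think of a gambler who repeatedly stakes a fixed fraction of his capital on a bet with expectile zero. His gains satisfy (9). The bet has negative mean, however, so his capital decays exponentially. The initial capital is then almost a linear combination of the gains. PCA exploits this relation, and the expectile components miss it.

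*Proof of Theorem 4.1.* For $\omega\in(0,1)$, let
$$s=\begin{cases}(1-\tau)/\omega&\text{with probability }\omega,\\-\tau/(1-\omega)&\text{with probability }1-\omega.\end{cases}$$
Then
$$\mathsf E\psi(s)=0,\qquad\mathsf Es=-\delta,\qquad\mathsf Es^2=\frac{(1-\tau)^2}\omega+\frac{\tau^2}{1-\omega}.$$
Put $\theta=-\mathsf Es/\mathsf Es^2$. Since $\theta\tau/(1-\omega)<\delta/\tau<1$, we have $1+\theta s>0$. Define $g$ by
$$\frac1g=\mathsf E(1+\theta s)^2=1-\frac{(\mathsf Es)^2}{\mathsf Es^2}.$$
We use two choices of $\omega$.

- For stable sequences, take $\omega=1-\tau$. Then $\mathsf Es^2=1$ and $g=\beta$.
- For PEC sequences, take $\omega=(1-\tau)^2/\{\tau^2+(1-\tau)^2\}$. Then $\mathsf Es|s|=0$, $\mathsf Es^2=1+\delta^2$ and $g=\alpha$.

First let $r=0$. For small $\eta>0$, let $U$ equal $1$ with probability $\eta$, and equal $\eta$ otherwise. Then $\operatorname{Var}U/\mathsf EU^2\to1$ as $\eta\to0$. Take independent copies $s_1,\dots,s_k$ of $s$, independent of $U$, and define
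$$W_k=U,\qquad X_j=s_jW_j,\qquad W_{j-1}=(1+\theta s_j)W_j\qquad(j=k,\dots,1).\tag{10}$$

Since $W_i>0$, we have $\psi(X_i)=\psi(s_i)W_i$. The factor $\psi(s_i)$ has mean zero and is independent of $(W_i,X_{i+1},\dots,X_k,U)$. Hence $e_\tau(X_i)=0$ and (9) holds. With the second choice of $\omega$ we also have $\mathsf EX_i|X_i|=0$, so $V(X_i)>V(-X_i)$ by (2). Finally,
$$U+\theta\sum_{j=1}^kX_j=W_0,\qquad\mathsf EW_0^2=g^{-k}\,\mathsf EU^2.$$
Lemma 4.1 gives a loss of at least $g^k\operatorname{Var}U/\mathsf EU^2$. Let $\eta\to0$.

For general $r$, concatenate $r+1$ independent systems (10), whose lengths sum to $k$ and are each at least $\lfloor k/(r+1)\rfloor$. Between different systems, (9) follows from independence and $\mathsf E\Psi=0$. The $r+1$ variables $W_0$ are independent, so Lemma 4.1 applies with
$$\varepsilon=g^{-\lfloor k/(r+1)\rfloor}\,\mathsf EU_1^2/\operatorname{Var}U_1.$$

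It remains to continue the sequences for $r$ more steps. A PEC sequence can be continued by compactness. A stable sequence can be continued by the next $r$ coordinate vectors. Indeed, at each of these steps the compressed matrix $\Gamma$ is diagonal, by independence. A direct calculation for the two-valued variables $U_l$ shows that the entry of the selected coordinate is $(1-\delta^2)/\mathsf Ew$, and the later entries are $\mathsf Ew=1-\delta+2\delta\eta$. The selected entry is the largest for small $\eta$.

Letting $\eta\to0$ proves the lower bounds. The matching upper bounds are in Theorem 3.1. ∎

### 4.2 Finite samples

The distribution (10) has exponentially many atoms. The same loss occurs with polynomially many equally weighted observations.

**Proposition 4.1.** *Fix $\tau$. For all large $k$ there is a data set of $O(k^4)$ points in $\mathbb R^{k+1}$ whose unique PEC sequence of length $k$ satisfies $\lambda_1(C_k)\ge c\,\alpha^k\lambda_{k+1}(C)$. There is another such data set with a stable sequence satisfying $\lambda_1(C_k)\ge c\,\beta^k\lambda_{k+1}(C)$. The constant $c>0$ and the implied constant depend only on $\tau$.*

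*Proof.* In (10), take $U=1$, replace $s$ by $s+1/k$, and recompute $\theta$ and $g$. For large $k$ we still have $\theta>0$ and $1+\theta s>0$. The value of $g$ changes by $O(1/k)$, so $g^k$ changes by a bounded factor.

By the choice of $\theta$, we have $\mathsf Es(1+\theta s)=0$ and $\mathsf E(1+\theta s)=\mathsf E(1+\theta s)^2$. It follows that $\mathsf E\psi(X_i)X_j=0$ for $i<j$, and that
$$h_i:=\frac{\mathsf E\psi(X_i)U}\theta=\frac{\mathsf E\psi(s)}{|\mathsf Es|}\,\mathsf EX_i^2\ge\frac{1-\delta}k\,\mathsf EX_i^2.$$
In the PEC case, also $\mathsf EX_i|X_i|\ge0$.

Consider the $O(k^2)$ functions of $(X,U)$
$$\psi(X_i)X_j,\quad\psi(X_i)U,\quad X_i^2,\quad X_i|X_i|,\quad U^2,\quad\Bigl(U+\theta\sum_jX_j\Bigr)^2.$$
By Carathéodory's theorem for cones, their vector of expectations is a nonnegative combination of their values at $O(k^2)$ points. All the functions are positively homogeneous of degree two, so the coefficients can be absorbed into the points. We obtain $O(k^2)$ points over which the *sum* of each function equals its expectation. Let $d_i$ be the sum of $\psi(X_i)$ over these points. By the Cauchy–Schwarz inequality,
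$$d_i^2=O(k^2)\,\mathsf EX_i^2=O(k^3)\,h_i.$$

For each $i$ we now find a list of numbers $y$ with
$$\sum\psi(y)=-d_i,\qquad\sum\rho(y)=h_i,\qquad\sum y|y|\ge0.\tag{11}$$
Take one number $t\in[0,\sqrt{h_i}]$ and $M$ copies of $y_t=\psi^{-1}[-\{d_i+\psi(t)\}/M]$. The first condition holds. For a suitable $M=O(k^3)$ and all such $t$,
$$M\rho(y_t)\le\frac{\{d_i+\psi(t)\}^2}{(1-\delta)M}\le\frac{(1-\delta)h_i}4.$$
By continuity, some $t$ satisfies $\rho(t)+M\rho(y_t)=h_i$. For this $t$ we have $t^2\ge3h_i/8$ and $My_t^2\le h_i/4$, which gives the third condition.

For each $y$ in the $i$th list, add the point with $X_i=y$, $U=-\theta y$ and all other entries zero. Then double the number of points by adding copies of the origin. There are now $O(k^4)$ points.

By (11), their empirical distribution satisfies $e_\tau(X_i)=0$ and (9). In the PEC case it satisfies the hypotheses of (2). The sum of $(U+\theta\sum_jX_j)^2$ is still $g^{-k}$, and the sum of $U^2$ is at least one. Since $U$ vanishes at half of the points or more, its variance is at least half its mean square. Lemma 4.1 applies with $\varepsilon=2g^{-k}$. ∎

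### 4.3 Extreme levels

The base $\alpha$ is always less than two. The next result shows that it cannot be the correct base for PECs at all levels. It also shows that the base in Proposition 3.1 cannot be lowered uniformly in $\tau$. The construction imitates the doubling recurrence in the example of Wilkinson (1961).

**Theorem 4.2.** *Let $1<b<2$. For every $\tau$ sufficiently close to $1$, there is $c>0$ such that $L_{\rm pec}(k,0)\ge c\,b^{2k}$ for all $k$.*

*Proof.* Since $\sum_{d\ge1}b^{-d}>1$, we can choose an integer $\ell$ and $\eta\in(0,1)$ with
$$(1+\eta)^{-4}\sum_{d=1}^\ell b^{-d}\ge1.\tag{12}$$
Let $s_j$, $j\in\mathbb Z$, be i.i.d. with mean zero and values $-1$ and $1+\eta$. Let $J$ be an independent Bernoulli variable with mean $\eta$. Put
$$X_j=Js_j\bigl(1+\eta\,\mathbf 1\{s_{j-1}=\dots=s_{j-\ell}=-1\}\bigr).$$
This is a stationary sequence of martingale differences, so $\mathsf E\Psi(X_i)X_j=0$ for $i<j$. For $d\ge1$, define
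$$t_d=-\mathsf E\Psi(X_j)X_{j-d}/V(X_j).$$
Integrating out $s_{j-d}$ shows that $t_d=0$ for $d>\ell$.

The largest value of $X_j$ is $M=(1+\eta)^2$, and the smallest is $-(1+\eta)$. Let $F_j=\{X_j=M\}$. As $\tau\to1$, we have $e_\tau(X_j)\to M$. Since $\Psi(X_j)$ has mean zero,
$$\frac{\Psi(X_j)}{1-\delta}\longrightarrow X_j-M+\frac{M\,\mathbf 1_{F_j}}{\mathsf P(F_j)},\qquad\frac{V(X_j)}{1-\delta}\longrightarrow\operatorname{Var}X_j+M^2.$$
In the same way, $V(-X_j)/(1-\delta)\to\operatorname{Var}X_j+(1+\eta)^2$.

On $F_j$ we have $X_{j-d}\le-1$ for $1\le d\le\ell$. Also $\operatorname{Var}X_j\le\eta M^2$. The limit of $t_d$ is therefore at least $(1+\eta)^{-3}$ for these $d$. For $\tau$ close to one, it follows that $V(X_j)>V(-X_j)$ and $t_1,\dots,t_\ell\ge(1+\eta)^{-4}$.

Set $c_0=1$ and $c_j=\sum_{d=1}^jt_dc_{j-d}$. All $c_j$ are positive, and induction using (12) gives $c_j\ge c'b^j$ for some $c'>0$. Let $U=\sum_{j=0}^kc_jX_j$. The recurrence says precisely that $\mathsf E\Psi(X_i)U=0$ for $1\le i\le k$. Moreover,
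$$U-\sum_{j=1}^kc_jX_j=X_0,\qquad\operatorname{Var}U\ge c_k^2\operatorname{Var}X_0.$$
Apply Lemma 4.1 with $\varepsilon=c_k^{-2}$. ∎

## 5 Other measures of spread

One might hope to avoid the loss by choosing a different asymmetric criterion, or by assuming light tails. We show that neither helps within the following class.

**Definition 5.1.** A *convex measure of spread* is a continuous map $D:L^q[0,1]\to[0,\infty)$, for some $1\le q<\infty$, with three properties.

- $D$ is subadditive and positively homogeneous.
- $D(X)$ depends only on the law of $X$, and $D(X+c)=D(X)$ for constants $c$.
- $D(X)>0$ for nonconstant $X$.

The *$D$-components* of $Y$ are obtained by successively maximizing $D(\phi^\top Y)$ over the Euclidean unit sphere of $H_{j-1}$.

Examples are $\sqrt V$, the central $L^q$ norms, Gini's mean difference, and the quantile-based $\tau$-deviation of Tran et al. (2014). For the $\tau$-deviation those authors use $\ell_1$-unit vectors, a normalization we do not treat. Nonconvex scales such as the median absolute deviation are also not covered.

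The sphere is symmetric, so $D$-components also maximize the seminorm
$$N(X)=\max\{D(X),D(-X)\}.$$
If $N$ is a multiple of the standard deviation, they are classical principal components. In every other case the loss is exponential.

**Theorem 5.1.** *Let $D$ be a convex measure of spread for which $N$ is not a multiple of the standard deviation. There are constants $b>1$ and $K<\infty$, depending only on $D$, with the following property. For every $k\ge1$ there is a bounded, centered $Y\in\mathbb R^{k+1}$ with nonsingular covariance $C$, such that*
$$\mathsf E\exp(x^\top Y)\le\exp(K\,x^\top Cx)\qquad\text{for all }x,$$
*and every sequence of $k$ $D$-components satisfies*
$$\lambda_1(C_k)\ge b^k\lambda_{k+1}(C).$$

The loss remains exponential if residuals are measured by $D$ itself. Indeed, the quantile functions of standardized variables satisfying this sub-Gaussian bound form a compact subset of $L^q$. On that set $D$ is bounded above and away from zero.

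The proof needs two lemmas. The first finds a distribution at which $N$ has a nonlinear gradient. The second replaces Lemma 4.1, which used the smoothness of $V$.

By restricting $D$ to a dense subspace, we may assume $q\ge2$. Let $q'$ be the conjugate exponent. All random variables are realized on $[0,1]$. The subdifferential $\partial N(X)$ consists of those $G\in L^{q'}$ for which
$$\mathsf EGX=N(X),\qquad\mathsf EGX'\le N(X')\quad\text{for all }X'\in L^q.\tag{13}$$

We use two standard results.

- By Mazur's theorem, a continuous convex function on a separable Banach space is Gateaux differentiable on a dense set. Gateaux differentiability is equivalent to uniqueness of the subgradient. See Phelps (1993).
- By the Hardy–Littlewood inequality, on an atomless space the maximum of $\mathsf EGX'$ over all $X'$ with a given law is the integral of the product of the two quantile functions. It is attained by a comonotone pair. See Föllmer and Schied (2016).

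**Lemma 5.1.** *Under the hypothesis of Theorem 5.1, there are a bounded function $f$ on $[0,1]$, with $\int f=0$ and $\int f^2=1$, and a function $\chi\in L^{q'}\setminus\operatorname{span}\{1,f\}$, such that*
$$\partial N\{f(T)\}=\{\chi(T)\}$$
*for every uniformly distributed random variable $T$.*

*Proof.* Apply Mazur's theorem to $N$ on $C[0,1]$. At a point $f$ of differentiability, any two elements of $\partial N(f)$ agree on continuous functions, and so are equal. Thus $\partial N(f)$ is a singleton $\{\chi\}$ for a dense set of nonconstant continuous $f$.

Suppose $\chi\in\operatorname{span}\{1,f\}$ for all these $f$. By (13), $\int\chi=0$ and $\int\chi f=N(f)$. Hence $\chi=N(f)(f-\int f)/\operatorname{Var}f$. By (13), density and continuity,
$$\frac{N(X')}{\operatorname{sd}X'}\ge\frac{N(X)}{\operatorname{sd}X}\operatorname{Corr}(X,X')$$
for all nonconstant $X,X'\in L^q$. Join two standardized variables by an arc of a great circle, and apply this inequality along $n$ equal steps. Since $\cos^n(\pi/n)\to1$, the ratio $N/\operatorname{sd}$ is constant. This contradicts the hypothesis. So some $f$ has $\chi\notin\operatorname{span}\{1,f\}$. Standardizing $f$ does not change $\partial N(f)$.

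By the Hardy–Littlewood inequality, the second condition in (13) depends only on the law of $G$. Hence $\chi(T)\in\partial N\{f(T)\}$. Conversely, let $G\in\partial N\{f(T)\}$. Choose $G'$ with the law of $G$ and comonotone with $f$. Then $\mathsf EG'f\ge\mathsf EGf(T)=N(f)$, so $G'\in\partial N(f)$ and $G'=\chi$. All elements of the convex set $\partial N\{f(T)\}$ therefore have the same $L^{q'}$ norm. By strict convexity of that norm, the set is a singleton. ∎

**Lemma 5.2.** *Let $n$ be a norm on $\mathbb R^p$. Suppose that for each $j<p$ it is differentiable at $\mathbf e_j$, with $\partial_ln(\mathbf e_j)=0$ for $l>j$. Let $\Lambda=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^p)$. Let $\phi_1,\dots,\phi_p$ be any orthonormal vectors that successively maximize $n(\Lambda\phi)$. Then, up to sign, $\varepsilon^{-p}\Lambda\phi_p\to\mathbf e_p$ as $\varepsilon\to0$.*

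*Proof.* Put $y_j=\varepsilon^j\Lambda^{-1}\phi_j$. We show by induction that, with suitable signs, $\phi_j\to\mathbf e_j$ and $y_j\to\mathbf e_j$ for $j<p$. Let $j\le p$, and assume this for all smaller indices.

For a unit vector $\phi\in H_{j-1}$, put $x=\varepsilon^{-j}\Lambda\phi$. Its $j$th entry is $\mathbf e_j^\top\phi$, and its later entries are at most $\varepsilon$ in absolute value. For $i<j$ we have $x^\top y_i=0$, so $|x_i|\le|x|\,|y_i-\mathbf e_i|=o(|x|)$. Thus, uniformly in $\phi$,
$$\varepsilon^{-j}\Lambda\phi=(\mathbf e_j^\top\phi)\,\mathbf e_j+o(1).$$
The space $H_{j-1}$ contains unit vectors tending to $\mathbf e_j$. Maximality therefore forces $|\mathbf e_j^\top\phi_j|\to1$. After a choice of sign, $\phi_j\to\mathbf e_j$ and $\varepsilon^{-j}\Lambda\phi_j\to\mathbf e_j$. For $j=p$ this is the assertion of the lemma.

For $j<p$ it remains to treat $y_j$. Its first $j$ entries tend to those of $\mathbf e_j$, because $\phi_j\to\mathbf e_j$. Let $z$ be a subgradient of $n$ at $\varepsilon^{-j}\Lambda\phi_j$. Differentiability at $\mathbf e_j$ gives $z\to\nabla n(\mathbf e_j)$. For unit vectors $\phi\in H_{j-1}$,
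$$z^\top\Lambda\phi\le n(\Lambda\phi)\le n(\Lambda\phi_j)=z^\top\Lambda\phi_j.$$
Hence $\Lambda z$ lies in the span of $\phi_1,\dots,\phi_j$, that is, $z=\sum_{i\le j}t_iy_i$.

Comparing the first $j$ entries shows that the $t_i$ are bounded and that $t_j\to\partial_jn(\mathbf e_j)=n(\mathbf e_j)>0$. For $l>j$, the $l$th entries of $z$ and of $y_1,\dots,y_{j-1}$ tend to zero. So does that of $y_j$, and the induction is complete. ∎

We now construct martingale differences with a common marginal law. Each has conditional mean zero, but its conditional shape depends on the sign of a running sum. The nonlinear gradient $\chi$ detects this dependence, while the covariance does not.

*Proof of Theorem 5.1.* Take $f$ and $\chi$ from Lemma 5.1, and put $M=\sup|f|$. Since $\chi\notin\operatorname{span}\{1,f\}$, the Hahn–Banach theorem in $L^1$ provides a function $h$ with
$$|h|\le\tfrac12,\qquad\int h=\int hf=0,\qquad\gamma:=\int h\chi>0.$$

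Let $T_0$ be uniform, and put $S_0=X_0=f(T_0)$. For $j=1,\dots,k$, let the conditional density of $T_j$ given $T_0,\dots,T_{j-1}$ be
$$1-v_jh(t),\qquad v_j=\operatorname{sign}S_{j-1}-\mathsf E\operatorname{sign}S_{j-1}.$$
Then define
$$X_j=f(T_j),\qquad c_j=\gamma\,\mathsf E|S_{j-1}|/N(f),\qquad S_j=S_{j-1}+c_jX_j.$$

The density is nonnegative because $|v_j|\le2$. Each $T_j$ is uniform because $\mathsf Ev_j=0$. Since $\int f=\int hf=0$, the $X_j$ are martingale differences. They have unit variance and are bounded by $M$. By Hoeffding's lemma, every linear combination $S$ of them satisfies
$$\mathsf Ee^S\le\exp(M^2\,\mathsf ES^2/2).\tag{14}$$

This bounds $\mathsf ES^4/(\mathsf ES^2)^2$ in terms of $M$. Hölder's inequality then gives $(\mathsf E|S|)^2\ge c_M\mathsf ES^2$ for some $c_M>0$. Since $\mathsf ES_j^2=\mathsf ES_{j-1}^2+c_j^2$, we obtain
$$\mathsf ES_k^2\ge b_0^k,\qquad b_0=1+\gamma^2c_M/N(f)^2>1.$$

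Next, $\mathsf E\chi(T_j)S_{j-1}=-\gamma\,\mathsf E|S_{j-1}|$ and $\mathsf E\chi(T_j)X_j=N(f)$. Hence $\mathsf E\chi(T_j)S_j=0$. Write $X_{k+1}=S_k$ and $p=k+1$. The martingale property gives
$$\mathsf E\chi(T_j)X_l=0\qquad(1\le j<l\le p).$$
The variables $X_1,\dots,X_p$ are centered and linearly independent. So $n(x)=N(\sum_{l=1}^px_lX_l)$ is a norm, and by Lemma 5.1 it satisfies the hypotheses of Lemma 5.2.

Let $Y=(\varepsilon X_1,\dots,\varepsilon^pX_p)$. By (14), the sub-Gaussian bound holds with $K=M^2/2$. By Lemma 5.2, for any choice of $D$-components,
$$\lambda_1(C_k)=\operatorname{Var}(\phi_p^\top Y)=\varepsilon^{2p}\{\mathsf ES_k^2+o(1)\}\qquad(\varepsilon\to0).$$
On the other hand, $X_p-\sum_{j=1}^kc_jX_j=X_0$. Thus $x^\top Y=\varepsilon^pX_0$ for a vector $x$ with last entry one, and $\lambda_{k+1}(C)\le\varepsilon^{2p}$. Fix $b\in(1,b_0)$ and take $\varepsilon$ small. ∎

## 6 Summary

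We compared the residual left by expectile components with that left by classical PCA. For $k$ components the worst-case ratio is as follows, up to factors depending only on $\tau$.

| Components | Levels | Lower bound | Upper bound |
|---|---|---|---|
| Stable solutions | $1/2<\tau<1$ | $\{4\tau(1-\tau)\}^{-k}$ | the same |
| Exact PECs | $1/2<\tau\le1/\sqrt2$ | $\{1+(2\tau-1)^2\}^k$ | the same |
| Exact PECs | $1/\sqrt2<\tau<1$ | $\{1+(2\tau-1)^2\}^k$ | $\min\{4,\beta\}^k$ |

The exact base in the last row remains open. It tends to $4$ as $\tau\to1$.

The examples have dependent scores and rapidly decaying spectra, and both features matter. With independent classical scores the loss is at most $\tau/(1-\tau)$. For arbitrary data, $2k$ expectile components match $k$ classical ones up to a factor depending only on $\tau$, so polynomial rates of decay are preserved. With exactly $k$ components, however, a convex measure of spread in the sense of Definition 5.1 admits a subexponential guarantee only if it yields classical PCA.

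## References

Bali, J. L., G. Boente, D. E. Tyler, and J.-L. Wang (2011): "Robust functional principal components: A projection-pursuit approach," *Annals of Statistics*, 39, 2852–2882.

Binev, P., A. Cohen, W. Dahmen, R. DeVore, G. Petrova, and P. Wojtaszczyk (2011): "Convergence rates for greedy algorithms in reduced basis methods," *SIAM Journal on Mathematical Analysis*, 43, 1457–1472.

DeVore, R., G. Petrova, and P. Wojtaszczyk (2013): "Greedy algorithms for reduced bases in Banach spaces," *Constructive Approximation*, 37, 455–466.

Eckart, C. and G. Young (1936): "The approximation of one matrix by another of lower rank," *Psychometrika*, 1, 211–218.

Edmunds, D. E., W. D. Evans, and D. J. Harris (2008): "Representations of compact linear operators in Banach spaces and nonlinear eigenvalue problems," *Journal of the London Mathematical Society*, 78, 65–84.

Edmunds, D. E. and J. Lang (2013): "Gelfand numbers and widths," *Journal of Approximation Theory*, 166, 78–84.

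Föllmer, H. and A. Schied (2016): *Stochastic Finance: An Introduction in Discrete Time*, 4th ed., De Gruyter.

Jambulapati, A., S. Kumar, J. Li, S. Pandey, A. Pensia, and K. Tian (2024): "Black-box $k$-to-1-PCA reductions: Theory and applications," *Conference on Learning Theory*, arXiv:2403.03905.

Kahan, W. (1966): "Numerical linear algebra," *Canadian Mathematical Bulletin*, 9, 757–801.

Li, G. and Z. Chen (1985): "Projection-pursuit approach to robust dispersion matrices and principal components: Primary theory and Monte Carlo," *Journal of the American Statistical Association*, 80, 759–766.

Liao, F., J. L. Kim, C. Barnum, and A. Kyrillidis (2024): "On the error-propagation of inexact Hotelling's deflation for principal component analysis," *International Conference on Machine Learning*, arXiv:2310.04283.

Newey, W. and J. Powell (1987): "Asymmetric least squares estimation and testing," *Econometrica*, 55, 819–847.

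Phelps, R. R. (1993): *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Springer.

Tran, N. M., M. Osipenko, and W. K. Härdle (2014): "Principal component analysis in an asymmetric norm," arXiv:1401.3229.

Wilkinson, J. H. (1961): "Error analysis of direct methods of matrix inversion," *Journal of the ACM*, 8, 281–330.
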